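# Low Rank Alone Generically Identifies the Transform in Exact Transform-Learning NMF

Claude

*Autonomous unpublished manuscript*

***Abstract*—Transform-learning non-negative matrix factorization (TL-NMF) searches for an orthogonal transform under which a power spectrogram has a factorization of rank $K$. Existing identifiability results concern expected spectrograms, which have low rank under every transform. We show that the low rank of one observed spectrogram is enough. Consider $N$ frames of length $M$ whose spectrogram factorizes exactly, with generic positive factors, arbitrary signs and $2\le K<M$. We determine, to within three frames, when the coefficients pass from a continuum of solutions to a unique one, up to a signed permutation. The threshold is about $\sqrt{2KM}$ when $K\ll M$. If $M\ge27$ and $K\le M/4$, the whole transform is identifiable if and only if $N\ge M$. For unitary transforms and generic phases, we determine the threshold to within one frame.**

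***Index Terms*—NMF, transform learning, identifiability, sample complexity, rigidity.**

## I. Introduction

Signal decomposition by non-negative matrix factorization (NMF) requires a representation in which the signal has an approximately low-rank spectrogram. Transform-learning NMF (TL-NMF) [1] turns this requirement into a learning principle: among all orthogonal transforms, it selects the one whose spectrogram is best fitted by an NMF. The principle is meaningful only if low rank singles out one transform.

The available theory does not settle this point. Zhang, Soubies and Févotte [2] proved that row-spaces of the transform are identified by the expected likelihood of the Gaussian composite model. Their proof also shows that the *expected* spectrogram has an exact NMF under *every* orthogonal transform. Identifiability then comes entirely from a joint-diagonalization term. In [3], the same authors analyze a growing number of realizations. They observe numerically that the rank constraint becomes essential when realizations are few.

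In this work, we study the original problem of [1], with one signal, no expectation and only the rank constraint. For exact factorizations with generic factors, Section II gives the number of frames needed for identifiability, to within three frames and for all $2\le K<M$. It also treats unitary transforms. Section III gives complementary results for non-generic factors and for inexact factorizations.

The closest earlier results are the following. The case $K=1$ is a variant of constant-modulus source separation [4], [5]. Identifiability under sparsity, instead of low rank, is studied in [6]. Bendory *et al.* [7] show that a dimension count governs the recovery of a matrix from its Gram matrix when the prior is a *generic linear image* of a semi-algebraic set. The TL-NMF prior is a fixed, highly symmetric set, so their theorem does not apply to it. Our main task is to prove that the count nevertheless predicts the threshold.

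*Notations:* The columns of $X$ are $x_n$, and its rows, written as column vectors, are $\underline x_i$. Its column and row spaces are $\operatorname{col}X$ and $\operatorname{row}X$. The symbol $\circ$ denotes entrywise products and powers, and $u\odot v=uv^\top+vu^\top$. Complex numbers are *generic* if they are algebraically independent over $\mathbb Q$. A *general* point of a variety is a point of a suitable dense Zariski-open subset.

## II. Exact Transform Learning NMF

### A. Exact Model

Let $Y\in\mathbb R^{M\times N}$ contain $N$ frames of length $M$. We assume that, for some orthogonal matrix $\bar\Phi$,

$$\bar X=\bar\Phi Y,\qquad |\bar X|^{\circ2}=\bar W\bar H,\qquad \bar W\in\mathbb R_+^{M\times K},\quad \bar H\in\mathbb R_+^{K\times N}.\tag{1}$$

In Section II, the entries of $(\bar W,\bar H)$ are positive and generic. This holds almost surely under any density on the non-negative orthant. The matrix $\bar\Phi$ and the signs of $\bar X$ are arbitrary.

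**Definition 1.** *An orthogonal $\Phi$ is an exact solution if $|\Phi Y|^{\circ2}=WH$ for some non-negative $W,H$ of inner dimension $K$. The coefficients are identifiable if every exact solution satisfies $\Phi Y=\Pi\bar X$ for a signed permutation matrix $\Pi$. The transform is identifiable if every exact solution is of the form $\Pi\bar\Phi$.*

Identifying the coefficients determines $\bar W\bar H$ up to the order of its rows. Uniqueness of the two factors is then a standard NMF question [8].

### B. Identifiability of $\Phi$

When $\bar\Phi$ is unknown, $Y$ reveals only the Gram matrix $\bar X^\top\bar X$ of the coefficients. Such Gram matrices form a set of dimension $d(M,N)$, and rank-$K$ spectrograms form a set of dimension $K(M+N-K)$. We write

$$d(M,N)=\sum_{j=1}^N\min(j,M),\qquad f(M,N)=d(M,N)-K(M+N-K).\tag{2}$$

For $2\le K<M$, we have $f(M,K)<0$ and

$$f(M,N+1)-f(M,N)=\min(N+1,M)-K>0\qquad(N\ge K).\tag{3}$$

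Let $N_*$ be the least $N>K$ such that $f(M,N)\ge0$. If $N_*\le M$, then

$$N_*=K+\Big\lceil\sqrt{K(2M-K-1)+\tfrac14}-\tfrac12\Big\rceil .$$

Otherwise, $N_*=K+\lceil M(M-1)/(2M-2K)\rceil$.

We begin with an infinitesimal statement. When $X^{\circ2}=WH$, define

$$T=\{AH+WB:\ A\in\mathbb C^{M\times K},\ B\in\mathbb C^{K\times N}\},\qquad \mathcal T(X)=\{\Delta:\ X\circ\Delta\in T\}.$$

The space $\mathcal T(X)$ contains the perturbations that preserve the rank of the spectrogram to first order. We call $X$ *rigid* if

$$\Delta\in\mathcal T(X)\ \text{ and }\ X^\top\Delta+\Delta^\top X=0\quad\Longrightarrow\quad\Delta=0.\tag{4}$$

**Lemma 1.** *Let $2\le K<M$ and $N\ge N_*+2$. Under (1) with generic positive factors, $\bar X$ is rigid.*

The proof is in Appendix B. It reduces part of the problem to low-rank matrix completion, which was linked to rigidity theory in [9]. One more frame turns rigidity into global uniqueness.

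**Theorem 1.** *Let $2\le K<M$, and assume (1) with generic positive factors and arbitrary signs.*

*(i) If $K\le N<N_*$, the exact solutions produce a continuum of coefficient matrices $\Phi Y$ in every neighborhood of $\bar X$.*

*(ii) If $N\ge N_*+3$, the coefficients are identifiable. Moreover, there is a constant $C$, depending on $\bar X$, such that every orthogonal $\Phi$ satisfies*

$$\min_\Pi\|\Phi Y-\Pi\bar X\|_F\le C\min_{\operatorname{rank}V\le K}\big\||\Phi Y|^{\circ2}-V\big\|_F.\tag{5}$$

*(iii) If $N_*+3\le M$, the transform is identifiable if and only if $N\ge M$. The condition $N_*+3\le M$ holds whenever $M\ge27$ and $K\le M/4$.*

The proof is in Appendix C. No genericity is assumed for the competing solutions. The passage from an infinitesimal statement to uniqueness at the price of one point has an analogue for secant varieties [10].

Theorem 1 applies to any measure of fit that vanishes only at equality, including the unpenalized Itakura–Saito objective of [1]. It also implies local stability. If $Y$ is perturbed by $E$, then (5) shows that the global least-squares minimizers recover the coefficients with error $O(\|E\|_F)$ as $E\to0$.

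### C. Unitary Transforms

Now let $Y$ be complex and let $\bar\Phi,\Phi$ be unitary. Two transforms are equivalent if their rows agree up to order and unimodular factors. We assume that the entries of $(\bar W,\bar H,\bar X)$ are jointly generic. This holds almost surely when the factors and the phases of $\bar X$ have a joint density.

**Theorem 2.** *Let $1\le K<M$, and assume (1) with positive factors and $(\bar W,\bar H,\bar X)$ generic. Set*

$$N_{\mathbb C}=K+\Big\lceil\frac{M(M-1)}{M-K}\Big\rceil .$$

*If $N<N_{\mathbb C}$, there are infinitely many inequivalent exact solutions. If $N>N_{\mathbb C}$, every unitary $\Phi$ with $\operatorname{rank}|\Phi Y|^{\circ2}\le K$ is equivalent to $\bar\Phi$.*

The proof is in Appendix D.

*Numerical illustration:* Table I evaluates the bounds for the values of $(M,K)$ used in [2] and [1]. The real coefficients are determined long before the frames span $\mathbb R^M$.

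| $(M,K)$ | Real coefficients ambiguous | Real coefficients identified | Orthogonal transform identified | Unitary transform identified |
|---|---|---|---|---|
| $(200,2)$ | $N\le29$ | $N\ge33$ | $N\ge200$ | $N\ge205$ |
| $(640,10)$ | $N\le122$ | $N\ge126$ | $N\ge640$ | $N\ge661$ |

TABLE I: Numbers of frames given by Theorems 1 and 2.

## III. Non-generic and Inexact Factorizations

We return to real orthogonal transforms.

*a) Non-generic factors:* With quadratically many frames, the solutions can be described and computed by linear algebra. The linearization is that of the analytical constant modulus algorithm [4].

**Proposition 1.** *Assume (1) with $\operatorname{rank}\bar W=K$. Assume that the $K$ rows of $\bar H$ and the vectors $\underline{\bar x}_i\circ\underline{\bar x}_j$, $i<j$, are linearly independent. Partition $\{1,\dots,M\}$ into classes $\bar B_q$, with $i$ and $j$ in the same class when $e_i-e_j\in\operatorname{col}\bar W$. Let $U_q$ be the span of the rows of $\bar\Phi$ indexed by $\bar B_q$.*

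*Then an orthogonal $\Phi$ satisfies $\operatorname{rank}|\Phi Y|^{\circ2}\le K$ if and only if each of its rows lies in some $U_q$. The $U_q$ are the maximal common eigenspaces of*

$$\mathcal N=\{A=A^\top:\ y_n^\top Ay_n=0\ \text{ for all }n\}.$$

*The independence assumption holds for all signs if the rows of $\bar W$ are pairwise linearly independent, the entries of $\bar H$ are algebraically independent over $\mathbb Q(\bar W)$, and $N\ge K+M(M-1)/2$.*

The proof is in Appendix E. This partition is complementary to that of [2, Theorem 1], which groups equal rows of $\bar W\bar H$. If rows $i\ne j$ are equal, then $e_i-e_j$ is orthogonal to $\operatorname{col}\bar W$ and so cannot belong to it. Under the assumptions of Proposition 1, low rank therefore separates every pair of atoms that the expected likelihood leaves ambiguous.

*b) Inexact factorizations:* For random signs, a quantitative statement holds without exactness or genericity.

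**Proposition 2.** *Let $\bar\Phi Y=S\circ\bar A$, where $\bar A$ is fixed with entries in $[1,\kappa]$ and $S$ has independent uniform signs. Let $1\le K<M$. With probability at least $1-e^{-M^2}$, all orthogonal $\Phi$ and all non-negative $W,H$ of inner dimension $K$ satisfy*

$$\frac1M\sum_{i=1}^M\Big(1-\max_j[\Phi\bar\Phi^\top]_{ij}^2\Big)\le\frac{162}{MN}\big\||\Phi Y|-(WH)^{\circ1/2}\big\|_F^2+C\kappa^2\sqrt{\Big(\frac MN+\frac KM\Big)\log(MN)},$$

*where $C$ is an absolute constant.*

The proof is in Appendix F. For bounded $\kappa$ and $K\ll M\ll N$, up to logarithms, any good low-rank fit thus recovers most atoms approximately.

## IV. Conclusion

For exact factorizations with generic factors, the rank constraint of TL-NMF identifies the representation from a single signal. The number of frames required exceeds the parameter count by at most three in the real case and at most one in the unitary case.

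Global uniqueness is left undecided for $N_*\le N\le N_*+2$ and for $N=N_{\mathbb C}$. The constant in (5) is not explicit, and we give no efficient algorithm near the threshold. Our models also ignore the linear relations created by overlapping frames. These relations and non-orthogonal transforms are natural subjects for further work.

## Appendix

### A. Preliminaries

We use two standard facts in characteristic zero [11].

- **(F1)** Given $q$ pairwise non-proportional irreducible polynomials, the $2^q$ square-free products of their square roots are linearly independent over the rational functions (Kummer theory).
- **(F2)** In a finitely generated field extension $L/F$, an element annihilated by every $F$-derivation of $L$ is algebraic over $F$.

Let $\mathcal V$ be the set of complex triples $(W,H,X)$ with $X^{\circ2}=WH$. We call a triple, or its matrix $X$, generic if the entries of $(W,H)$ are generic.

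**Lemma 2.** *Let $K\ge2$. All square minors of a generic $X$ are nonzero. A polynomial over $\mathbb Q$ that vanishes at one generic triple vanishes on $\mathcal V$.*

*Proof.* The polynomials $[WH]_{in}$ are irreducible and pairwise non-proportional. By (F1), the square-free monomials in a generic $X$ are linearly independent over $\mathbb Q(W,H)$. This proves the first claim. On $\mathcal V$, every polynomial reduces to a combination of these monomials with coefficients in $\mathbb Q[W,H]$. If it vanishes at a generic triple, all these coefficients are zero. □

Hence a linear system with coefficients in $\mathbb Q[W,H,X]$ attains its maximal rank on $\mathcal V$ at every generic triple. Rigidity of a generic $X$ means that the system

$$X\circ\Delta=AH+WB,\qquad X^\top\Delta+\Delta^\top X=0\tag{6}$$

in $(\Delta,A,B)$ has a solution space of dimension $K^2$, which is the dimension of $\{(A,B):AH+WB=0\}$. So rigidity holds for all generic triples or for none. In the first case we say that the size $(M,N)$ is rigid.

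**Lemma 3.** *Let $k\subset\mathbb C$ be algebraically closed. Let $W\in k^{M\times J}$ have rank $J\ge2$ and pairwise linearly independent rows. Then*

$$Z(W)=\{x:\ x^{\circ2}\in\operatorname{col}W\}$$

*is an irreducible cone of dimension $J$ with an integrally closed coordinate ring. It lies in no hyperplane. The quadratic forms vanishing on it are exactly the forms $\sum_ip_ix_i^2$ with $W^\top p=0$.*

*Proof.* Put $\ell_i(h)=[Wh]_i$. The ring $R=k[h,x]/(x_i^2-\ell_i(h))_{i\le M}$ is free over $k[h]$, with the square-free monomials $x^E$ as a basis. By (F1) it is a domain. Since $h$ is a linear function of $x^{\circ2}$, it is the coordinate ring of $Z(W)$. The claims on dimension and on linear and quadratic forms follow from this basis.

Suppose that $\sum_Eg_Ex^E$, with $g_E\in k(h)$, is integral over $R$. Averaging over sign changes of $x$ shows that each term is integral. So $g_E^2\prod_{i\in E}\ell_i$ is integral over $k[h]$, and hence is a polynomial. The product is square-free, so $g_E$ is a polynomial. □

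### B. Proof of Lemma 1

We first treat matrices with few rows, and then show how to append the other rows.

**Lemma 4.** *If $2\le K<M\le N-K+1$ and $f(M,N)\ge0$, then $(M,N)$ is rigid.*

*Proof.* Put $r=M-K$ and $s=N-K$. The assumptions give $s\ge M-1$ and $rs\ge M(M-1)/2$. Fix generic $W,H$.

*Step 1: a completable pattern.* Running cyclically through $\{1,\dots,s\}$, choose consecutive sets $B_1,\dots,B_M$ with $|B_i|=i-1$. Each index lies in at most $r$ of them. Let $E_i$ be the space of matrices supported on $\{i\}\times B_i$. We claim that the sum $T+E_1+\dots+E_M$ is direct.

Indeed, let $R=AH+WB$ belong to $\sum_iE_i$, and let $P$ have kernel $\operatorname{col}W$. The last $K$ columns of $PR=PAH$ vanish, so $PA=0$. Each column of $R$ thus lies in $\operatorname{col}W$ and has at least $K$ zeros. Any $K$ rows of $W$ are independent, so $R=0$.

*Step 2: choice of signs.* Let $L_i$ be spanned by the matrices $e_i(\underline x_i\circ\underline x_j)^\top$, $j<i$. We choose the signs of $X$ row by row, so that these generators are independent and the sum

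$$T+L_1+\dots+L_i+E_{i+1}+\dots+E_M$$

is direct. At step $i$, let $\omega$ be the exterior product of bases of all these summands except $L_i$. It does not depend on the signs of row $i$. We have

$$\omega\wedge\bigwedge_{j<i}e_i(\underline x_i\circ\underline x_j)^\top=\sum_{|B|=i-1}\Big(\prod_{n\in B}x_{in}\Big)\det(X_{<i,B})\;\omega\wedge\bigwedge_{n\in B}e_ie_n^\top .$$

Distinct sets $B$ give distinct characters of the signs of row $i$. The term $B=B_i$ is nonzero, by induction and Lemma 2. Some choice of signs therefore makes the sum nonzero.

We obtain a generic $X$ such that $LX\notin\mathcal T(X)$ for every nonzero strictly lower triangular $L$.

*Step 3: rescaling.* For rational $\varepsilon>0$, let $D=\operatorname{Diag}(\varepsilon,\dots,\varepsilon^M)$. The triple $(D^2W,H,DX)$ is generic, and $\mathcal T(DX)=D\mathcal T(X)$. Since $DX$ has full row rank, the solutions of $(DX)^\top\Delta+\Delta^\top DX=0$ are the matrices $\Omega DX$ with $\Omega$ skew-symmetric.

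Suppose that $(M,N)$ is not rigid. For each $\varepsilon$ there is then a skew-symmetric $\Omega$ such that $L=D^{-1}\Omega D$ has norm one and $LX\in\mathcal T(X)$. This matrix has zero diagonal, and $L_{ji}=-\varepsilon^{2(i-j)}L_{ij}$ for $j<i$. Any limit point as $\varepsilon\to0$ is nonzero and strictly lower triangular. This contradicts Step 2. □

**Lemma 5.** *Let $2\le K<M_1<N$, $M_2\ge1$ and $N_2=N-M_1$. Assume that $(M_1,N)$ is rigid and that some integer $1\le b\le N_2$ satisfies*

$$\frac{b(b+1)}2\ge2M_2,\qquad\sum_{j=b+1}^{N_2}\min(j,M_2)\ge(K-2)M_2.\tag{7}$$

*Then $(M_1+M_2,N)$ is rigid.*

*Proof.* Split a generic $X$ into its first $M_1$ rows $X_1$ and its last $M_2$ rows $X_2$. Split $W$ likewise. Let $Q=[I_{N_2},-\Gamma]$ be the matrix with kernel $\operatorname{row}X_1$. Its maximal minors are, up to signs and a common factor, those of $X_1$. By Lemma 2, any $N_2$ columns of $Q$ are independent and no entry of $\Gamma$ vanishes. Below, $i$ ranges over the rows of $X_2$.

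We claim that, at generic triples,

$$\underline x_i\circ t_i\in\operatorname{row}H\ \text{ for all }i,\quad\sum_iQ\underline x_i\odot Qt_i=0\quad\Longrightarrow\quad t_i=0\ \text{ for all }i.\tag{8}$$

Write the first condition as $\underline x_i\circ t_i=H^\top a_i$ and clear the denominator of $Q$. Then (8) is the injectivity of a linear system in $(t_i,a_i)$ with polynomial coefficients. By Lemma 2, it suffices to check it at one point of $\mathcal V$. We keep $(W_1,H,X_1)$ generic and specialize the other rows.

*Step 1: prescribing zeros.* List the indices $j=b+1,\dots,N_2$ in order, repeating $j$ exactly $\min(j,M_2)$ times. Deal the first $(K-2)M_2$ items cyclically to the $M_2$ rows. Row $i$ receives a set $S_i$ of $K-2$ distinct indices, and each index $j$ lies in at most $j$ of these sets. We take $\underline x_i$ in

$$Z_i=\{x\in\mathbb C^N:\ x^{\circ2}\in\operatorname{row}H,\ \ x_j=0\text{ for }j\in S_i\}.$$

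Any $K$ columns of $H$ are independent. So, in the coordinates outside $S_i$, the set $Z_i$ is a cone as in Lemma 3 with $J=2$. At a general point $\underline x_i\in Z_i$, the vectors allowed in (8) are

$$t_i=t_i'+\sum_{j\in S_i}\alpha_{ij}e_j,\qquad t_i'\text{ tangent to }Z_i\text{ at }\underline x_i.$$

*Step 2: two general-position properties.* Let $Q_j$ consist of the first $j$ rows of $Q$. We show that the following hold at a general point of the irreducible variety $\prod_iZ_i$.

(a) *For each $j$, the vectors $Q_j\underline x_i$ with $j\in S_i$ are independent.* There are at least $N_2$ coordinates outside $S_i$, so $QZ_i$ spans $\mathbb C^{N_2}$ by Lemma 3. Hence $Q_jZ_i$ spans $\mathbb C^j$. There are at most $j$ vectors, and they can be chosen independent one at a time.

(b) *If $\sum_iQ_b\underline x_i\odot Q_bt_i'=0$ for tangent vectors $t_i'$, then all $t_i'$ vanish.*

First, no nonzero quadratic form $q$ vanishes on $Q_bZ_i$. Indeed, by Lemma 3, $q(Q_bx)$ would be diagonal in the coordinates outside $S_i$. These include the first $b$ and the last $M_1$ coordinates. Setting the last $M_1$ to zero shows that $q$ is diagonal. The cross terms then force $q=0$, since the entries of $\Gamma$ are nonzero.

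Now choose the points one at a time. By (7), the contributions of the previous points span a space of codimension at least two in the symmetric $b\times b$ matrices. Take two independent linear functionals that vanish on this space. Composing them with $x\mapsto Q_bx\odot Q_bx$ gives quadratic forms $g_1,g_2$ that are linearly independent on $Z_i$.

If $dg_1\wedge dg_2$ vanished on $Z_i$, Euler's identity would give $g_1dg_2=g_2dg_1$. The ratio $g_1/g_2$ would then be constant, a contradiction. So a general point of $Z_i$ contributes two new dimensions, which proves (b). This is the classical argument for the non-defectivity of curves.

*Step 3: proof of (8).* The equation in (8) reads

$$\sum_iQ\underline x_i\odot Qt_i'+\sum_{j>b}e_j\odot\Big(\sum_{i:\,j\in S_i}\alpha_{ij}Q\underline x_i\Big)=0.$$

Its leading $b\times b$ block gives $t_i'=0$, by (b). Suppose that some $\alpha_{ij}$ is nonzero, and take $j$ minimal. The leading $j\times j$ block gives $\sum_i\alpha_{ij}Q_j\underline x_i=0$, contrary to (a). This proves (8).

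*Step 4: rescaling.* Return to a generic $X$, and suppose that $(M_1+M_2,N)$ is not rigid. Multiplying $X_2$ by a rational $\varepsilon>0$ preserves genericity. So there is a unit-norm $\Delta\in\mathcal T(X)$, with blocks $\Delta_1,\Delta_2$, such that

$$X_1^\top\Delta_1+\Delta_1^\top X_1+\varepsilon^2(X_2^\top\Delta_2+\Delta_2^\top X_2)=0.$$

Since $QX_1^\top=0$, we get $Q(X_2^\top\Delta_2+\Delta_2^\top X_2)Q^\top=0$. A limit point $\Delta$ as $\varepsilon\to0$ satisfies this last equation and $X_1^\top\Delta_1+\Delta_1^\top X_1=0$. Rigidity of $X_1$ gives $\Delta_1=0$.

Write $X\circ\Delta=AH+WB$. The first block vanishes and $W_1$ has rank $K$, so the rows of $B$ lie in $\operatorname{row}H$. The rows of $X_2\circ\Delta_2$ then do too. By (8), $\Delta_2=0$, a contradiction. □

*Proof of Lemma 1.* Put $s=N-K$. If $M\le s+1$, Lemma 4 applies. Assume $M\ge s+2$. From (2),

$$f(K,N)=-K(K-1)/2<0,\qquad f(m+1,N)-f(m,N)=\max(N-m,0)-K.$$

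Let $M_1$ be the least $m>K$ with $f(m,N)\ge0$. It exists because $f(M,N)\ge0$. The increment from $M_1-1$ to $M_1$ is positive. Hence $M_1\le s$ and $f(M_1,N)\le s-M_1$. By Lemma 4, $(M_1,N)$ is rigid.

Put $M_2=M-M_1$, $N_2=N-M_1$ and $\mu=\min(M_2,N_2)$. Then $f(M_1,N)\le\mu$. Since $f(M,N-2)\ge0$ and $M_1>K$, two applications of (3) give $f(M,N)\ge2\mu$. Therefore

$$d(M_2,N_2)-KM_2=f(M,N)-f(M_1,N)\ge\mu.$$

Let $b\le N_2$ be minimal with $d(M_2,b)\ge2M_2$. Then $b(b+1)/2\ge2M_2$ and $d(M_2,b)\le2M_2+\mu$. It follows that $d(M_2,N_2)-d(M_2,b)\ge(K-2)M_2$. So (7) holds, and Lemma 5 completes the proof. □

### C. Proof of Theorem 1

We drop the bars on $W,H,X$.

**Part (i).** Near $X$, the real matrices whose entrywise square has rank $K$ form a manifold of dimension $K(M+N-K)$. Their squares have positive factorizations close to $(W,H)$.

On this manifold, the differential of the Gram map has rank at most $d(M,N)$. By Lemma 2 applied to (6), the rank is maximal at $X$, hence constant near $X$. The fiber through $X$ is thus locally a manifold of dimension at least $-f(M,N)>0$. Every matrix in it equals $\Phi Y$ for some orthogonal $\Phi$.

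**Part (ii).** Let $X'=\Phi Y$ satisfy $\operatorname{rank}X'^{\circ2}\le K$. Separate the last columns by writing $X=[X_0,x]$, $X'=[X_0',x']$ and $H=[H_0,h]$. Then

$$G:=X_0^\top X_0=X_0'^\top X_0',\qquad u:=X_0^\top x=X_0'^\top x',\qquad x^\top x=x'^\top x'.\tag{9}$$

*Step 1: $X_0'$ is generic.* Let $\partial$ be a derivation of $\mathbb Q(W,H_0,X_0)$ with $\partial G=0$. Then $\Delta=\partial X_0$ satisfies the premises of (4). By Lemma 1, $X_0$ is rigid, so $\partial X_0=0$. By (F2), $X_0$ is algebraic over $\mathbb Q(G)$. Hence $\mathbb Q(G)$ has transcendence degree $\delta=K(M+N-1-K)$.

Now $\mathbb Q(G)\subset\mathbb Q(X_0')$, and $X_0'^{\circ2}$ lies in the irreducible $\delta$-dimensional variety of matrices of rank at most $K$. So $X_0'$ is algebraic over $\mathbb Q(G)$, and $X_0'^{\circ2}$ is a generic point of that variety. In particular it has rank $K$. It also has a factorization with generic factors, obtained by inserting a generic invertible $K\times K$ matrix between two factors.

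Let $k$ be the algebraic closure of $\mathbb Q(W,H_0)$ in $\mathbb C$. It contains the entries of $X_0$ and $X_0'$. Let $W'$ be a basis of $\operatorname{col}X_0'^{\circ2}$ with entries in $k$. Then $x$ is a generic point of $Z(W)$ over $k$, and $x'\in Z(W')$.

*Step 2: the map $z\mapsto X_0^\top z$ is finite on $Z(W)$ and birational onto its image.* Let $k_n$ be the algebraic closure of $\mathbb Q(W,h_1,\dots,h_n)$. By Lemma 3, the hyperplane $x_n^\perp=\{z:x_n^\top z=0\}$ contains no nonzero vector with entries in $k_{n-1}$. It therefore contains no positive-dimensional component of a cone defined over $k_{n-1}$. Consequently

$$Z(W)\cap x_1^\perp\cap\dots\cap x_K^\perp=\{0\},$$

and the first $K$ linear forms define a finite map $Z(W)\to\mathbb C^K$.

Take a general fiber of this map, defined over $k_K$. Its cardinality is the degree of the map. The form $z\mapsto x_{K+1}^\top z$ separates its points, because their differences have entries in $k_K$. The first $K+1$ forms thus generate the function field of $Z(W)$, which proves the claim. By Step 1, the claim also holds for $X_0'$ and $Z(W')$.

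*Step 3: $x'$ is linear in $x$.* By Step 2 and Lemma 3, $k(x)=k(u)$, and $k[x]$ is the integral closure of $k[u]$ in $k(u)$. The field $k(x')$ contains $k(u)$, which has transcendence degree $K$ over $k$. So $x'$ is a generic point of $Z(W')$ over $k$, and $k[x']$ is the same integral closure. Hence $k[x]=k[x']$.

The automorphism $u\mapsto2u$ of $k(u)$ doubles both $x$ and $x'$. Its eigenspace for the eigenvalue $2$ in this ring has the entries of $x$ as a basis, and also those of $x'$. Therefore $x'=Dx$ for an invertible matrix $D$ over $k$.

*Step 4: $D$ is a signed permutation.* By (9) and Lemma 3,

$$X_0=D^\top X_0',\qquad D^\top D=I+\operatorname{Diag}(p),\qquad W^\top p=0.\tag{10}$$

The space $\operatorname{col}W'$ is generic and proper, so it contains no vector $e_i-e_j$ with $i\neq j$. We can therefore choose $p'\in k^M$ with distinct entries and $W'^\top p'=0$. Then $x^\top D^\top\operatorname{Diag}(p')Dx=0$, so $D^\top\operatorname{Diag}(p')D$ is diagonal by Lemma 3. By (10), $D^{-1}\operatorname{Diag}(p')D$ is diagonal too. Thus $D$ has one nonzero entry in each row and column. After permuting the rows of $X'$, we may assume that $D$ is diagonal.

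The relation $x'=Dx$ gives $\operatorname{col}W'=D^2\operatorname{col}W$. The relation $X_0=DX_0'$ gives $\operatorname{col}W=D^2\operatorname{col}W'$. So $D^4$ preserves $\operatorname{col}W$.

If $D^4$ were not scalar, $\operatorname{col}W$ would split along two complementary sets of coordinates, of sizes $a$ and $M-a$ with $0<a<M$. This would give $\min(K,a)+\min(K,M-a)=K$, which is impossible. Thus $D^2=c\operatorname{Diag}(\sigma)$ with $\sigma\in\{\pm1\}^M$, and (10) gives $cW^\top\sigma=W^\top\mathbf 1$. Since $W$ is generic and $K\ge2$, this forces $\sigma=\pm\mathbf 1$ and then $D^2=I$. Hence $X'=DX$.

*Step 5: proof of (5).* On the compact manifold $\mathcal O=\{\Phi Y:\Phi\text{ orthogonal}\}$, let $g(X')$ be the distance from $X'^{\circ2}$ to the matrices of rank at most $K$. We have shown that $g$ vanishes only at the points $\Pi X$. For $X'\in\mathcal O$ near $X$, write $X'-X=\Delta+o(\|\Delta\|)$ with $\Delta$ tangent to $\mathcal O$. Then

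$$g(X')=2\operatorname{dist}(X\circ\Delta,T)+o(\|\Delta\|).$$

By Lemma 1, this is at least a positive multiple of $\|X'-X\|_F$ near $X$. The same holds near each $\Pi X$ by symmetry. Compactness gives (5) on the rest of $\mathcal O$.

**Part (iii).** If $N\ge M$, then $Y$ has rank $M$ by Lemma 2, and (ii) gives $\Phi=\Pi\bar\Phi$.

If $N<M$, let $R$ be a reflection that fixes $\operatorname{col}Y$ pointwise. Then $\bar\Phi R$ is an exact solution. If it equaled $\Pi\bar\Phi$, we would have $\Pi X=X$. The entries of $X$ have distinct nonzero moduli, so this would force $\Pi=I$ and $R=I$.

Finally, for $K\le M/4$ and $M\ge27$,

$$f(M,M-3)=\tfrac12(M-3)(M-2)-K(2M-K-3)\ge\tfrac1{16}(M^2-28M+48)>0.$$

Hence $N_*\le M-3$. □

### D. Proof of Theorem 2

We drop the bars and put $V=WH$ and $r=M-K$. The complex conjugate $\tilde X$ of $X$ has entries $v_{in}/x_{in}$. All Jacobians below are therefore rational in the generic entries of $(W,H,X)$, and have maximal rank there.

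*Necessity.* If $N<M$, the unitary matrices that fix $\operatorname{col}Y$ pointwise give infinitely many inequivalent solutions, as in Appendix C.

Let $M\le N<N_{\mathbb C}$. Near $X$, the model is a real manifold of dimension $MN+K(M+N-K)$. The Gram map has locally constant rank, at most $2MN-M^2$. Its fiber thus has dimension at least $M^2-r(N-K)>M$. Each equivalence class has dimension $M$, so the fiber meets infinitely many classes.

*Sufficiency.* Write $X=[X_0,x]$, $H=[H_0,h]$ and $V_0=WH_0$. Put $s=N-1-K$, so that $rs\ge M(M-1)$. For $\Omega\in\mathbb C^{M\times M}$, let $R(\Omega)$ be the matrix with columns

$$\sum_{i\ne j}\Omega_{ij}\,\tilde x_{in}x_{jn}\,(e_i-e_j),\qquad n<N.$$

*Step 1: if $R(\Omega)=AH_0+WB$, then $\Omega$ is diagonal.* This is a maximal-rank condition. It suffices to check it at one complex triple with factors of rank $K$ and nonzero $x_{in}$, where $\tilde x_{in}$ stands for $v_{in}/x_{in}$.

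Take $s+1$ equal columns of $H_0$, relabeled $0,\dots,s$, with $Wh_0=\mathbf 1$. Choose the other $K-1$ columns so that $H_0$ has rank $K$. Set $x_0=\mathbf 1$. Let $P\in\mathbb C^{r\times M}$ have kernel $\operatorname{col}W$, and put $p_i=Pe_i$.

The equation forces columns $0,\dots,s$ of $PR(\Omega)$ to be equal. So it suffices to make the $M(M-1)$ vectors

$$\sum_{n=1}^s\Big(\frac{x_{jn}}{x_{in}}-1\Big)(p_i-p_j)\otimes e_n,\qquad i\ne j,\tag{11}$$

linearly independent.

List the arcs $(i,j)$ by increasing tail $i$. For each tail, use the cyclic order $j=i+1,\dots,i-1$. Cut the list into at most $s$ consecutive blocks $F_n$, each with at most $r\le M-1$ arcs. A block is either a star or a union of two stars with at most one common head. In both cases it is a forest in which no vertex is both a tail and a head.

The vectors $e_i-e_j$ of a block are thus independent and span a subspace of $\mathbf 1^\perp$ of dimension at most $r$. Choose $\operatorname{col}W$ to be spanned by $\mathbf 1$ and a general $(K-1)$-dimensional subspace of $\mathbf 1^\perp$. The vectors $p_i-p_j$ of each block are then independent.

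In the exterior product of the vectors (11), consider the Laurent monomial $\prod_n\prod_{(i,j)\in F_n}x_{jn}/x_{in}$. Its numerator has the largest possible degree, $M(M-1)$. Any term that produces it must therefore assign each arc to some $n$, without cancellation. The arcs assigned to $n$ must have the same multisets of tails and heads as $F_n$.

By induction on $n$, these arcs are exactly those of $F_n$. This is clear if $F_n$ has one tail. If it has two tails $i$ and $i+1$, it contains all the arcs from $i$ that remain after the earlier blocks. These arcs are thus forced, and the heads determine the others.

The coefficient of the monomial is therefore

$$\pm\bigwedge_n\bigwedge_{(i,j)\in F_n}(p_i-p_j)\otimes e_n\ne0 .$$

So the vectors (11) are independent for some values of the $x_{in}$.

*Step 2: the competitor is generic.* Let $\partial$ be a derivation of $\mathbb Q(W,H_0,X_0)$ that annihilates $G=\tilde X_0^\top X_0$. Both $X_0$ and $\tilde X_0$ have rank $M$. Hence $\partial X_0=\Omega X_0$ and $\partial\tilde X_0=-\Omega^\top\tilde X_0$ for some $\Omega$.

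Then $\partial V_0=R(\Omega)$, so $\Omega$ is diagonal by Step 1. Thus $\partial$ annihilates $V_0$ and all ratios $x_{in}/x_{i1}$ with $n<N$. By (F2), $\mathbb Q(G)$ has transcendence degree at least

$$\delta'=K(M+N-1-K)+M(N-2).$$

Let $D$ be unitary with $\operatorname{rank}|DX|^{\circ2}\le K$. Put $V_0'=|DX_0|^{\circ2}$. Let $\Lambda$ be a diagonal matrix containing one nonzero entry from each row of $DX_0$. The field $\mathbb Q(V_0',\Lambda^{-1}DX_0)$ contains $\mathbb Q(G)$ and has transcendence degree at most $\delta'$. It is therefore algebraic over $\mathbb Q(G)$, and $V_0'$ is a generic matrix of rank $K$.

*Step 3: the last frame.* The algebraic closure $k$ of $\mathbb Q(W,H_0,X_0)$ is closed under conjugation. It contains the entries of $V_0'$, $|\Lambda|^{\circ2}$ and $\Lambda^{-1}D$. Choose $p'\in k^M$ with distinct entries and $V_0'^\top p'=0$. The matrix $A=D^*\operatorname{Diag}(p')D$ then has entries in $k$.

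The rank constraint on the last column gives

$$0=x^*Ax=\sum_{i,j}A_{ij}[Wh]_i\,\frac{x_j}{x_i}.$$

The entries of $(h,x)$ are algebraically independent over $k$, so $A$ is diagonal. Hence $D$ is a permutation matrix times a unimodular diagonal matrix. □

### E. Proof of Proposition 1

For a symmetric $A$, put $B=\bar\Phi A\bar\Phi^\top$ and let $p$ be the diagonal of $B$. Then

$$(y_n^\top Ay_n)_n=\bar H^\top\bar W^\top p+2\sum_{i<j}B_{ij}\,\underline{\bar x}_i\circ\underline{\bar x}_j .$$

By the independence assumption, $\mathcal N=\{\bar\Phi^\top\operatorname{Diag}(p)\bar\Phi:\bar W^\top p=0\}$. This space has dimension $M-K$. Its maximal common eigenspaces are the $U_q$, because $p_i=p_j$ for all such $p$ exactly when $e_i-e_j\in\operatorname{col}\bar W$.

For an orthogonal $\Phi$, we have $p^\top|\Phi Y|^{\circ2}=0$ if and only if $\Phi^\top\operatorname{Diag}(p)\Phi\in\mathcal N$. So the rank is at most $K$ if and only if $\Phi$ diagonalizes all of $\mathcal N$. This is the stated condition.

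For the last claim, the functions $h_1,\dots,h_K$ and $x_ix_j$, $i<j$, are linearly independent on $Z(\bar W)$ by Lemma 3. The columns of $\bar X$ are independent generic points of this cone. Each of them raises the rank of the evaluation matrix until it is full. □

### F. Proof of Proposition 2

Put $D=\Phi\bar\Phi^\top$, $X=S\circ\bar A$ and $A=(WH)^{\circ1/2}$. Let $\mathcal L(D,A)=\||DX|-A\|_F^2$. If $\|A\|_F>2\kappa\sqrt{MN}$, then $\mathcal L\ge MN$ and the claim is trivial. We exclude this case.

*Expectation.* Let $\xi=\sum_ja_js_j$ with independent uniform signs $s_j$. Let $\xi'$ be an independent copy, and put $g=\xi^2-\xi'^2$. Then

$$\mathbb Eg^2=4\Big(\|a\|^4-\sum_ja_j^4\Big)\ge4\|a\|^2\big(\|a\|^2-\max_ja_j^2\big).$$

For quadratic polynomials in signs, $\|g\|_4\le3\|g\|_2$ [12]. Hölder's inequality then gives $(\mathbb E|g|)^2\ge\mathbb Eg^2/81$. By the Cauchy–Schwarz inequality, $(\mathbb E|g|)^2\le8\|a\|^2\operatorname{Var}|\xi|$. We obtain

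$$\operatorname{Var}|\xi|\ge\tfrac1{162}\big(\|a\|^2-\max_ja_j^2\big),$$

which is a form of the Friedgut–Kalai–Naor inequality (see [12]). Apply it to each entry of $DX$, with $a_j=d_{ij}\bar a_{jn}$. Since $\bar a_{jn}\ge1$,

$$\mathbb E\mathcal L(D,A)\ge\frac N{162}\sum_i\Big(1-\max_jd_{ij}^2\Big).\tag{12}$$

*Uniform deviation.* We have $\mathcal L=\|\bar A\|_F^2+\|A\|_F^2-2F$, where $F=\langle A,|DX|\rangle$. The function $F$ is convex in $S$, with Lipschitz constant at most $\lambda=2\kappa^2\sqrt{MN}$. The convex concentration inequality [13, Theorem 6.10] gives

$$\mathbb P(F>\mathbb EF+t)\le e^{-t^2/(8\lambda^2)}.$$

Cover the pairs $(D,A)$ to accuracy $1/(MN)$ in $D$ and $\kappa/\sqrt{MN}$ in $A$, in Frobenius norm. Replacing a pair by a neighboring net point changes $F$ by at most $3\kappa^2$, for every $S$.

Matrices of rank at most $K$ in the unit ball have $\eta$-nets of size $(C/\eta)^{CK(M+N)}$ [14]. Moreover,

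$$\|A-A'\|_F^2\le\sqrt{MN}\,\|A^{\circ2}-A'^{\circ2}\|_F .$$

So there is such a cover of logarithmic size at most $C(M^2+KN)\log(MN)$. By a union bound, with probability at least $1-e^{-M^2}$, all pairs satisfy

$$\mathcal L\ge\mathbb E\mathcal L-C\kappa^2\sqrt{MN(M^2+KN)\log(MN)}.$$

Combining this with (12) and dividing by $MN$ completes the proof. □
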